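# How Many Bandwidths Does CAKE Need? Sharp Exponents for Gaussian Kernels on Besov Classes of Smoothness at Most Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex adaptive kernel density estimation (CAKE) gives each training point its own convex combination of $m$ base kernels, in order to handle heterogeneous smoothness. We determine how well it can do so. For bounded densities on $\mathbb R^d$ with smoothness $0<s\le2$ in $L_p$, $1\le p<2$, and for $m\ge2$ Gaussian base kernels, we find the best worst-case mean integrated squared error up to logarithmic factors. The answer is governed by $\kappa=d(2-p)/(sp)$. Two bandwidths reach the minimax exponent if and only if $\kappa\le1$, and three do if and only if $\kappa$ is at most the golden ratio. For $\kappa\ge2$, which includes bounded variation in dimension two and above, no fixed number does. There, $(1+o(1))\log\log n/\log\kappa$ bandwidths are necessary and sufficient for the minimax rate up to logarithms, whereas weights and bandwidths learnt on held-out data need at least order $\log n/\log\log n$.

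## 1 Introduction

Let $X_1,\dots,X_n$ be independent draws from a density $f$ on $\mathbb R^d$. A kernel density estimator smooths every observation by the same amount, which is wasteful when $f$ has both flat regions and sharp features. Ganti and Gray (2011) proposed the CAKE estimator as a remedy. With $K_h=h^{-d}K(\cdot/h)$, it is

$$\hat f_{h,\alpha}(x)=\frac1n\sum_{i=1}^n\sum_{j=1}^m\alpha_{ij}K_{h_j}(x-X_i),\qquad \alpha_{ij}\ge0,\quad\sum_{j=1}^m\alpha_{ij}=1. \tag{1}$$

They take $m=O(1)$ and learn $\alpha$ by a quadratic program. Their rate theorem concerns Hölder classes, where a single bandwidth is already optimal. It assumes nonrandom weights and fixed ratios between the bandwidths (their Assumption A1). They leave open the extension to Besov classes, where heterogeneous smoothness affects the rate. We find how far such an extension can go, as a function of $m$.

**Previous Work.** Linear estimators are suboptimal in $L_2$ over Besov classes with $p<2$, while wavelet thresholding is optimal up to logarithms (Donoho et al., 1996). Kernel methods match thresholding if a bandwidth is selected at each test point (Lepski et al., 1997; Goldenshluger & Lepski, 2014; see also Duval & Schmisser, 2024). These procedures use at least order $\log n$ scales. We know of no earlier result giving the price of using fewer.

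Estimators that vary the bandwidth with the training point go back to Breiman et al. (1977) and Abramson (1982). Their rates have mainly been studied for smooth densities (Terrell & Scott, 1992; Giné & Sang, 2010). Rigollet and Tsybakov (2007) aggregate kernel estimators with global weights learnt by sample splitting. Girolami and He (2003) and Cruz Cortés and Scott (2017) reweight the training points at a single bandwidth.

Our proofs borrow three ideas.

- Adjusting sample weights to match moments is calibration (Deville & Särndal, 1992), and is related to kernel quadrature (Bach, 2017).
- Lemma 1 is a discrete, maximal-function form of an inequality of Glaeser (1963); see also Maz'ya and Kufner (1986).
- Our grid and the pigeonhole step of our lower bound resemble those for batched bandits (Perchet et al., 2016; Gao et al., 2019).

**Our Contributions.** We consider bounded densities on $\mathbb R^d$ with smoothness $0<s\le2$ in $L_p$, $1\le p<2$. Put

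$$\theta=\frac{sp}{d},\qquad\kappa=\frac{2-p}{\theta},\qquad S_m=1+\kappa+\dots+\kappa^{m-1}\quad(S_0=0),$$

$$\frac1{\gamma_m}=\frac1\theta+\frac1{S_m},\qquad\gamma_*=\min\Big\{\frac{2s}{2s+d},\,\theta\Big\}.$$

The minimax risk over all estimators is $n^{-\gamma_*}$ up to logarithms. We prove that the best risk of CAKE with $m\ge2$ Gaussian kernels is $n^{-\min(\gamma_m,\gamma_*)}$ up to logarithms, uniformly in $m$ (Theorem 7).

The upper bound uses the quadratic form and constraints of Ganti and Gray, with a different linear term and no ridge penalty (Theorem 4). The lower bound holds even if an oracle who sees both $f$ and the sample chooses the bandwidths and weights (Theorem 5). For $sp\le d$, it also shows that under A1 CAKE has no better worst-case rate than an ordinary kernel estimator. Finally, for $\kappa\ge2$, held-out tuning needs exponentially more Gaussian bandwidths than tuning on the sample itself (Theorem 6).

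**Notation.** We write $\varphi$ for the standard Gaussian density, $\|\cdot\|$ for the $L_2$ norm (the operator norm for matrices), and $\mathbb B(z,r)$ for a ball. The second difference is $\Delta_ug(x)=g(x+u)-2g(x)+g(x-u)$. Throughout, $n\ge n_0$. The constants $c,C,n_0>0$ depend only on the parameters of the class, never on $m$ or $f$.

## 2 The $L_2$ Risk over Besov Classes

**Definition 1.** *Fix $0<s\le2$, $1\le p<2$ and $L,B>0$. The class $\mathcal F$ consists of the densities $f\le B$ on $\mathbb R^d$ with $\|\Delta_uf\|_p\le L|u|^s$ for all $u$.*

For $s<2$ this is the smoothness condition of the Besov space $B^s_{p,\infty}$.

We record two facts about the exponents. With $t=n^{\theta/(S_m+\theta)}$,

$$n^{-\gamma_m}=t^{-S_m}=(t/n)^\theta=n^{-\theta}\exp\Big(\frac{\theta^2\log n}{S_m+\theta}\Big). \tag{2}$$

Also, $1/\gamma_*=1/\theta+(1-\kappa/2)_+$ and $(2-\kappa)S_m-2=\kappa(S_{m-1}-\kappa^{m-1})$. Hence

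$$\gamma_m\ge\gamma_*\iff\kappa^{m-1}\le S_{m-1}. \tag{3}$$

Note also that $\kappa>1$ implies $\theta<1$.

To build members of $\mathcal F$, fix a smooth $\chi$ with $1_{\mathbb B(0,1/2)}\le\chi\le1_{\mathbb B(0,1)}$. A *bump* of height $A$ and radius $r$ is a function $A\chi((\cdot-z)/r)$, and its *cost* is $A^pr^{d-sp}$. If $g$ is a signed sum of bumps with disjoint supports, then

$$\|\Delta_ug\|_p^p\le C|u|^{sp}\times(\text{total cost}). \tag{4}$$

Indeed, each bump contributes at most $CA^pr^d\min(1,|u|/r)^{2p}$, and at most three contribute at any point. A bump of mass at most one and large fixed radius $R_0$ has height and cost as small as we wish. We call it a *base bump*.

We use the following case ($L_2$ loss, bounded isotropic Nikol'skii classes) of the upper bound of Goldenshluger and Lepski (2014). There is an estimator $\tilde f$ with

$$\sup_{f\in\mathcal F}\mathbb E\|\tilde f-f\|^2\le C(\log n)^Cn^{-\gamma_*}. \tag{5}$$

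No estimator has worst-case risk below $cn^{-\gamma_*}$. To see this, place $N$ disjoint pairs of opposite bumps, of height $A$ and radius $r$, on the flat part of a base bump of mass one. Give each pair a free sign. If $nA^2r^d\le c$, Assouad's lemma (Tsybakov, 2009) gives risk at least $cNA^2r^d$. By (4) we may take $r=n^{-1/(2s+d)}$, $A=cr^s$, $N=\lceil r^{-d}\rceil$. If $\theta\le1$ we may also take $r=n^{-1/d}$, $A=c$, $N=\lceil n^{1-\theta}\rceil$.

## 3 A CAKE Estimator with $m$ Prescribed Bandwidths

Surplus bandwidths can be given weight zero. If $\kappa\le1$, replace $m$ by $\min(m,2)$. If $\kappa>1$, replace it by $\min(m,m_n)$, where $m_n$ is the least integer with $S_{m_n}\ge\log n$. By (2) and (3), this changes $n^{-\min(\gamma_m,\gamma_*)}$ by at most a factor $e$. It also ensures $m,S_m\le C\log n$.

Let $\Lambda=(\log n)^{8d+2}$. With $t$ as in (2), define levels and bandwidths by

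$$A_j=B(9t)^{-S_{m-j}}\quad(0\le j\le m),\qquad h_j^d=\frac{\Lambda}{nA_{j-1}}\quad(1\le j\le m). \tag{6}$$

The levels increase to $A_m=B$, and the bandwidths decrease.

Take $K=\varphi$, and let $\hat f$ be the $L_2$ projection of the pilot $\tilde f$ onto the convex set of functions (1) with these bandwidths. Its weights minimize $\alpha^TZ\alpha-2\alpha^Tv$ under the constraints in (1), where

$$Z[ij,i'j']=\frac{\langle\varphi_{h_j}(\cdot-X_i),\varphi_{h_{j'}}(\cdot-X_{i'})\rangle}{n^2},\qquad v[ij]=\frac{(\varphi_{h_j}*\tilde f)(X_i)}n.$$

The task is to show that this convex set comes close to $f$. Where $f>A_j$, we will give the $j$ widest kernels a combined weight of order $\sqrt{A_j/f}$. This share is small enough to cause little bias. It is also large enough that adjusting it cancels most of the sampling noise of the next narrower kernel.

## 4 Risk of the Estimator

Fix $f\in\mathcal F$. For $0<A\le B$ put

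$$\Phi_A(y)=\min(y^2,Ay),\qquad\Gamma_A(y)=y-(\sqrt y-\sqrt A)_+^2,\qquad\omega(A,h)=A^{2-p}h^{sp}\log\frac{eB}A.$$

**Lemma 1.** *The function*

$$D_u(x)=|\Delta_uf(x)|+\sum_\pm\big(\sqrt{f(x\pm u)}-\sqrt{f(x)}\big)^2$$

*satisfies $\int\Phi_A(D_u)\le C\omega(A,|u|)$.*

*Proof.* Let $M(x)=\sup_{k\ge1}k^{-1}\sum_{|i|<k}|\Delta_uf(x+iu)|$. Suppose that $\delta=f(x)-f(x+u)>0$. For every $k\ge1$,

$$0\le f(x+ku)=f(x)-k\delta+\sum_{i=1}^{k-1}(k-i)\Delta_uf(x+iu)\le f(x)-k\delta+k^2M(x).$$

Taking $k=\lceil2f(x)/\delta\rceil\le3f(x)/\delta$ gives

$$6M(x)\ge\delta^2/f(x)\ge\big(\sqrt{f(x)}-\sqrt{f(x+u)}\big)^2.$$

The same argument applies with $-u$ in place of $u$. Therefore $D_u(x)\le13\max_{|l|\le1}M(x+lu)$.

Apply the weak-type $(p,p)$ Hardy–Littlewood inequality on each progression $x+\mathbb Zu$, and integrate over the progressions. This gives $|\{D_u>y\}|\le C|u|^{sp}y^{-p}$. Since $D_u\le4B$,

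$$\int\Phi_A(D_u)\le C|u|^{sp}\Big(\int_0^A2y^{1-p}\,dy+\int_A^{4B}Ay^{-p}\,dy\Big)\le C\omega(A,|u|).\qquad\square$$

**Lemma 2.** *For $G=\Gamma_A(f)$ and all $h>0$, we have $\|\varphi_h*G-G\|^2\le C\omega(A,h)$.*

*Proof.* We have $0\le\Gamma_A'\le1$ and

$$|\Gamma_A(y)-\Gamma_A(z)-\Gamma_A'(z)(y-z)|\le(\sqrt y-\sqrt z)^2.$$

For $z\le A$ this holds because the left side equals $(\sqrt y-\sqrt A)_+^2$. For $z>A$ it follows from Taylor's formula, because $|\Gamma_A''(y)|\le\frac12\sqrt z\,y^{-3/2}$, which is the second derivative of the right side. Consequently $|\Delta_uG|\le D_u$.

Moreover, $\Gamma_A(y)$ is a $2\sqrt A$-Lipschitz function of $\sqrt y$, so $|\Delta_uG|^2\le8AD_u$. Thus $|\Delta_uG|^2\le8\Phi_A(D_u)$. Now write $\varphi_h*G-G=\frac12\int\Delta_uG\,\varphi_h(u)\,du$, and use Jensen's inequality and Lemma 1. $\square$

The next lemma cancels the sampling noise.

**Lemma 3.** *Let $nAh^d=\Lambda$ and $\sigma_i=\sqrt{A/f(X_i)}$. There are weights $w_i$, depending on $f$ and the sample, with*

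$$(1-3\sigma_i)_+\le w_i\le(1-\sigma_i)_+, \tag{7}$$

*such that the signed measure $\nu=\frac1n\sum_iw_i\delta_{X_i}-(f-\Gamma_A(f))\,dx$ satisfies*

$$\mathbb E\|\varphi_h*\nu\|^2\le C\omega(A,h)+C/n.$$

*Proof.* Let $g=(\sqrt f-\sqrt A)_+$ and $w=g^2/f$, with $w=0$ where $f=0$. Then $wf=f-\Gamma_A(f)$ and $w(X_i)=(1-\sigma_i)_+^2$. We will take $w_i=w(X_i)(1+q_i)$ with $|q_i|\le\sigma_i$, which implies (7). Put $k=\lceil\log n\rceil$, $J=k^d$ and $\eta=1/(2J^2)$.

*Step 1: where $g$ oscillates, no correction is needed.* Tile $\mathbb R^d$ by cubes $Q$ of side $h$. For each $Q$, choose a value $g_Q$ of $g$ on $Q$ such that

$$I_Q:=\int_Q\Phi_A\big((g-g_Q)^2\big)\le h^{-d}\iint_{Q\times Q}\Phi_A\big((g(x)-g(x'))^2\big)\,dx\,dx'.$$

Since $(g(x+u)-g(x))^2\le D_u(x)$, Lemma 1 gives $\sum_QI_Q\le C\omega(A,h)$.

Let $E_Q=\{x\in Q:|g(x)-g_Q|<g_Q/2\}$. Call $Q$ *good* if $|Q\setminus E_Q|\le\eta h^d$, and let $E$ be the union of the sets $E_Q$ over good cubes.

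On $Q\setminus E_Q$ we have $g\le3|g-g_Q|$. If $Q$ is not good, then $I_Q\ge\eta h^d\Phi_A(g_Q^2/4)$, while $g\le3g_Q/2$ on $E_Q$. Using $\Phi_A(9y)\le81\Phi_A(y)$, we obtain

$$\int_{E^c}\Phi_A(g^2)\le C\eta^{-1}\omega(A,h).$$

Set $q_i=0$ for $X_i\notin E$. The restriction $\nu|_{E^c}$ is then a centred empirical measure. Since $w^2f\le\Phi_A(g^2)/A$ and $\Lambda\eta\ge1$,

$$\mathbb E\|\varphi_h*\nu|_{E^c}\|^2\le\frac1{nh^d}\int_{E^c}w^2f\le\frac{C\omega(A,h)}{\Lambda\eta}\le C\omega(A,h).$$

*Step 2: on good cubes, moments can be matched exactly.* Fix a good $Q$. Let $e(x)\in\mathbb R^J$ list the tensor Legendre polynomials of degree less than $k$ in each variable. Take them orthonormal for the uniform law on $Q$, with first entry $1$. Then $|e(x)|\le J$ on $Q$. Define

$$H=\int_{E_Q}ee^Tg^2,\qquad\hat H=\frac1n\sum_{X_i\in E_Q}w(X_i)e(X_i)e(X_i)^T.$$

We have $\mathbb E\hat H=H$, and the choice of $\eta$ gives $H\succeq\frac18g_Q^2h^dI$.

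Let $F=(g_Q+\sqrt A)^2\ge A$. On $E_Q$, $f$ is within constant factors of $F$. Each entry of $\hat H$ therefore averages independent variables that are bounded by $CJ^2g_Q^2/F$ and are nonzero with probability at most $CFh^d$. Since $nFh^d=\Lambda F/A\ge\log n$, Bernstein's inequality and a union bound over the entries give

$$\|\hat H-H\|\le CJ^3g_Q^2h^d\sqrt{\frac{A\log n}{F\Lambda}} \tag{8}$$

with probability at least $1-n^{-3}$. Each good cube has probability at least $Ah^d/2\ge1/n$, so there are at most $n$ of them. Hence (8) holds on all good cubes outside an event of probability at most $n^{-2}$.

Suppose it does. Because $J^4\sqrt{\log n/\Lambda}\to0$, we have $\hat H\succeq\frac1{16}g_Q^2h^dI$. Let $\iota$ be the first unit vector of $\mathbb R^J$, and for $X_i\in E_Q$ set

$$q_i=e(X_i)^T\hat H^{-1}(H-\hat H)\iota.$$

Then $|q_i|\le CJ^4\sqrt{\log n/\Lambda}\,\sqrt{A/F}\le\sigma_i$. Furthermore,

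$$\frac1n\sum_{X_i\in E_Q}w_ie(X_i)=\hat H\iota+(H-\hat H)\iota=\int_{E_Q}e\,wf.$$

So $\nu|_{E_Q}$ annihilates all polynomials of degree less than $k$. In particular it has total mass zero, and its total variation is at most $2\int_Qf$.

*Step 3: matched moments leave a negligible error.* By Plancherel's identity, every $k$-th derivative of $\varphi$ along a unit vector has norm at most $\sqrt{k!}$. Expand the $L_2$-valued map $x\mapsto\varphi_h(\cdot-x)$ to order $k-1$ about a corner of $Q$. On $Q$ the remainder has norm at most $(h^{-d}d^k/k!)^{1/2}$. For large $n$ we have $h^{-d}\le n$ and $d^k/k!\le n^{-2}$. Summing over the good cubes gives $\|\varphi_h*\nu|_E\|^2\le4/n$.

On the exceptional event, set every $q_i=0$. Then $\|\varphi_h*\nu|_E\|^2\le4h^{-d}\le4n$, which contributes at most $4/n$ to the expectation. $\square$

**Theorem 4.** *For every $m\ge1$, the estimator of Section 3 satisfies*

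$$\sup_{f\in\mathcal F}\mathbb E\|\hat f-f\|^2\le C(\log n)^Cn^{-\min(\gamma_m,\gamma_*)}.$$

*Proof.* For $1\le j<m$, apply Lemma 3 with $(A,h)=(A_j,h_{j+1})$ to obtain weights $w_{ij}$. Set $w_{i0}=1$, $w_{im}=0$ and $\alpha_{ij}=w_{i,j-1}-w_{ij}$.

These weights sum to one over $j$. They are clearly nonnegative if $m\le2$. If $m>2$ then $\kappa>1$, so $A_{j+1}\ge9A_j$, and (7) gives $w_{i,j+1}\le w_{ij}$.

Let $G_0=0$ and $G_j=\Gamma_{A_j}(f)$ for $j\ge1$, so that $G_m=f$. Let $\nu_j=\frac1n\sum_iw_{ij}\delta_{X_i}-(f-G_j)\,dx$, so that $\nu_m=0$. Then

$$\hat f_{h,\alpha}-f=\sum_{j=1}^m\Big[\varphi_{h_j}*\nu_{j-1}-\varphi_{h_j}*\nu_j+(\varphi_{h_j}*G_j-G_j)-(\varphi_{h_j}*G_{j-1}-G_{j-1})\Big].$$

The first noise term satisfies $\mathbb E\|\varphi_{h_1}*\nu_0\|^2\le1/(nh_1^d)\le A_0\le Bn^{-\gamma_m}$. Lemma 3 controls the other noise terms, because $\|\varphi_{h_j}*\nu_j\|\le\|\varphi_{h_{j+1}}*\nu_j\|$. Lemma 2 controls the bias terms.

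Since $\log(eB/A_j)\le C\log n$, each of these remaining terms has expected squared norm at most $C/n+C(\log n)\max_jA_j^{2-p}h_j^{sp}$. By (2), (6) and $S_{l+1}=1+\kappa S_l$,

$$A_j^{2-p}h_j^{sp}=\Big(\frac{\Lambda A_j^\kappa}{nA_{j-1}}\Big)^\theta=\Big(\frac{9B^{\kappa-1}\Lambda t}n\Big)^\theta\le C\Lambda^\theta n^{-\gamma_m}.$$

There are $4m\le C\log n$ terms, so $\mathbb E\|\hat f_{h,\alpha}-f\|^2\le C(\log n)^C(n^{-\gamma_m}+n^{-1})$.

Projection onto a closed convex set is nonexpansive. Therefore $\|\hat f-f\|\le\|\tilde f-f\|+\|\hat f_{h,\alpha}-f\|$, and (5) finishes the proof. $\square$

## 5 Lower Bounds for CAKE and for Held-Out Weights

The first lower bound needs only the following condition, which allows kernels of higher order.

**Assumption 1.** *$K$ is twice continuously differentiable, and $|K(x)|+\|\nabla^2K(x)\|\le C_K(1+|x|)^{-d-2}$.*

**Theorem 5.** *Let $sp\le d$, $m\ge1$ and $R\ge1$, and let Assumption 1 hold. Consider all functions of the form (1) whose bandwidths, however many, can be covered by $m$ intervals of the form $[h,Rh]$. Constants may now depend on $C_K$ and $R$.*

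*(a) There is an $f\in\mathcal F$ such that, with probability at least $1/2$, all these functions satisfy*

$$\|\hat f_{h,\alpha}-f\|^2\ge cm^{-C}n^{-\gamma_m}.$$

*(b) If $\kappa^m\ge S_m$, the same holds with $\gamma_{m+1}$ in place of $\gamma_m$, for a density supported in a ball that does not depend on $n$ or $m$.*

The density will have $m+1$ types of bumps. Each type can be resolved only by bandwidths in its own window, because wider kernels blur it and narrower ones leave gaps between the observations.

*Proof.* *The density.* Let $\rho=n^{-\gamma_m}$. For $0\le j\le m$ put

$$\lambda_j=t^{-S_{m-j}},\qquad V_j=\rho/\lambda_j^2,\qquad b_{j+1}=(n\lambda_j)^{-1/d},\qquad b_0=1.$$

Then $\rho=\lambda_0\le\dots\le\lambda_m=1$ and $1=b_0\ge b_1\ge\dots\ge b_{m+1}$. By (2),

$$V_j\lambda_j^p=b_j^{sp}\quad(j\ge1),\qquad V_0\lambda_0^p\le1,\qquad V_j\lambda_j\le1. \tag{9}$$

Let $a=c_0m^{-d-3}$ with $c_0$ small. Type $j$ consists of $N_j=\lceil V_j/b_j^d\rceil$ bumps of height $a\lambda_j$ and radius $r_j=a^2b_j$, centred on a cubic grid of spacing $4r_j$. By (9) and $sp\le d$, each type has cost at most $2a$ and mass at most $Ca$.

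Put the remaining mass in a base bump. Position the pieces so that type $j$ lies at distance at least $m^{-1}\max(1,b_j^2/\lambda_j)$ from the rest of the support. By (4), the resulting density $f$ belongs to $\mathcal F$.

*An empty window.* Take any admissible bandwidths. One of the $m+1$ disjoint windows $(ab_{j+1},ab_j]$ contains none of the $m$ left endpoints of the covering intervals. For this $j$, every bandwidth satisfies $h>ab_j$ or $h\le Rab_{j+1}$.

Let $v=(2r_j,0,\dots,0)$. For the wide kernels, Assumption 1 gives $|\Delta_vK_h(y)|\le C|v|^2(h+|y|)^{-d-2}$. For the narrow ones it gives $|K_h(y)|\le Ch^2|y|^{-d-2}$. In both cases $|\Delta_vK_h(y)|$ is at most

$$\Psi_j(y)=Cr_j^2(ab_j+|y|)^{-d-2}+Ca^2b_{j+1}^2\sum_{l=-1}^1|y+lv|^{-d-2}.$$

Hence, whatever the weights,

$$|\Delta_v\hat f_{h,\alpha}(x)|\le W_j(x):=\frac1n\sum_i\Psi_j(x-X_i). \tag{10}$$

The function $W_j$ involves neither the bandwidths nor the weights.

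Let $T_j$ be the set of points within $r_j/2$ of a centre of type $j$. On $T_j$ we have $\Delta_vf=-2a\lambda_j$, and $|T_j|\ge ca^{2d}V_j$.

*Each $W_j$ is usually small.* Fix $j$ and $x\in T_j$. Let $U$ be the union of the three balls of radius $\sqrt a\,b_{j+1}$ about $x$ and $x\pm v$. On $U$ we have $f\le a\lambda_j$. So $U$ contains an observation with probability at most $Cna\lambda_jb_{j+1}^d=Ca$.

Direct integration gives $\int_{U^c}\Psi_j(x-y)\,dy\le Ca$. On the support of $f$ outside type $j$, the separation gives $\Psi_j(x-y)\le Ca^2\lambda_jm^{d+2}$. Thus

$$\int_{U^c}\Psi_j(x-y)f(y)\,dy\le Ca^2\lambda_jm^{d+2}.$$

Markov's inequality now yields $\mathbb P(W_j(x)>a\lambda_j)\le Cam^{d+2}=Cc_0/m$.

Integrate over $T_j$, apply Markov's inequality again, and sum over $j$. For small $c_0$, with probability at least $1/2$, we have $W_j\le a\lambda_j$ on at least half of $T_j$ for every $j$. On this event, (10) for the empty window gives

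$$16\|\hat f_{h,\alpha}-f\|^2\ge\|\Delta_v(\hat f_{h,\alpha}-f)\|^2\ge\tfrac12|T_j|a^2\lambda_j^2\ge ca^{2d+2}\rho.$$

This proves (a).

For (b), use the construction for $m+1$ and omit type $0$. There remain $m+1$ windows, so one is still empty. The hypothesis says $S_{m+1}\ge2S_m$, so every remaining type has $V_j\le1$. Each type therefore has diameter at most $Ca^2$. By (9) we also have $b_j^2\le b_j^s\le\lambda_j$, so separations of $1/(m+1)$ suffice. The whole support then fits in a fixed ball. $\square$

Under A1 the bandwidths lie in a single interval $[h,Rh]$. For $sp\le d$, Theorem 5(a) then gives the lower bound $cn^{-sp/(sp+d)}$, whatever the weights. An ordinary Gaussian kernel estimator already attains this rate, since its squared bias is at most $Ch^{sp}$ and its integrated variance at most $1/(nh^d)$.

The weights in Lemma 3 depend on the whole sample. The next theorem shows what is lost without that dependence.

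**Theorem 6.** *Let $sp<d$, $K=\varphi$ and $m\ge1$. There is an $f\in\mathcal F$ with the following property. For any $m$ nonrandom bandwidths, and any weights $\alpha_{ij}=a_{ij}(X_i)$ given by nonrandom functions $a_{ij}$,*

$$\mathbb E\|\hat f_{h,\alpha}-f\|^2\ge cn^{-\gamma_m'},\qquad\text{where}\quad\frac1{\gamma'_m}=\frac1\theta+\frac1m.$$

The bandwidths and weight functions may depend on $f$. By conditioning, they may also be learnt from an independent sample of any size. Constant functions $a_{ij}$ give the fixed-weight estimators analysed by Ganti and Gray.

*Proof.* In this proof put $t=n^{\theta/(m+\theta)}$, $b_j^d=t^{j+1}/n$ for $0\le j\le m$, and $r=b_0$. Then $\rho:=n^{-\gamma_m'}=r^{sp}$ and $b_m^d=r^{d-sp}\le1$.

Take $N=\lceil b_m^{-d}\rceil$ centres $z$ on a grid of spacing $20b_m$. For large fixed $R_0$, the balls $\mathbb B(z,9b_m)$ fit disjointly in $\mathbb B(0,R_0/2)$. Let $f$ be a plateau with holes,

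$$f(x)=a\Big[\chi(x/R_0)-\sum_z\chi\big((x-z)/(2r)\big)\Big],$$

where the normalizing constant $a$ is of order $R_0^{-d}$. Since $Nr^{d-sp}\le2$, (4) gives $f\in\mathcal F$ for large fixed $R_0$. Also $Nr^d\ge\rho$.

Set $b_{-1}=0$. One of the windows $(b_{j-1},b_j]$, $0\le j\le m$, contains no bandwidth. Write $b=b_j$ and $\bar f=\mathbb E\hat f_{h,\alpha}=g+g_0$, where $g$ collects the bandwidths above $b$ and $g_0$ those at most $b_{j-1}$. The identity $\varphi_h(y)^2=e^{|v|^2/h^2}\varphi_h(y-v)\varphi_h(y+v)$ and the Cauchy–Schwarz inequality give

$$g(x+v)^2\le e^{16}g(x)\,g(x+2v)\qquad(|v|\le4b). \tag{11}$$

Call $z$ *filled* if $\int_{\mathbb B(z,9b)}|g-f|\le\eta b^d$, where $\eta$ is a small constant. Suppose $z$ is filled and $x\in\mathbb B(z,r)$. For $3b<|v|<4b$ we have $f(x+v)=f(x+2v)=a$. By Markov's inequality, for some such $v$ both $g(x+v)$ and $g(x+2v)$ lie in $[a/2,3a/2]$. Then (11) gives $\bar f(x)\ge g(x)\ge c$, although $f(x)=0$. So if at least half of the centres are filled, $\|\bar f-f\|^2\ge cNr^d\ge c\rho$.

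Otherwise the set $D=\bigcup_z\mathbb B(z,9b)$ satisfies $\int_D(|\bar f-f|+g_0)\ge c|D|$. If the first summand supplies half of this bound, then $\|\bar f-f\|^2\ge c|D|\ge c\rho$. It remains to treat the case $\int_Dg_0\ge c|D|$, which forces $j\ge1$.

Write $\hat f_{h,\alpha}=\frac1n\sum_ik_i$, where $k_i$ is the kernel mixture placed at $X_i$. Let $w_i$ be its total weight on bandwidths at most $b_{j-1}$. The maximal operator $\mathcal M\psi=\sup_h\varphi_h*|\psi|$ is bounded on $L_2$, so

$$c|D|\le\int_Dg_0\le\frac1n\sum_i\mathbb E\big[w_i\,\mathcal M1_D(X_i)\big]\le C\Big(\frac{|D|}n\sum_i\mathbb Ew_i^2\Big)^{1/2}.$$

Hence $\frac1n\sum_i\mathbb Ew_i^2\ge c|D|$.

Concentric Gaussians with bandwidths at most $b_{j-1}$ have inner product at least $cb_{j-1}^{-d}$, so $\|k_i\|^2\ge cw_i^2b_{j-1}^{-d}$. Also $|\langle\mathbb Ek_i,\psi\rangle|\le\int f\,\mathcal M\psi\le C\|\psi\|$, so $\|\mathbb Ek_i\|\le C$. The $k_i$ are independent, and the integrated variance is therefore at least

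$$\frac{c|D|}{nb_{j-1}^d}-\frac Cn\ge\frac{cNt}n-\frac Cn\ge c\rho-\frac Cn.$$

Since $\rho\ge n^{-\theta}$ and $\theta<1$, the last term is negligible. $\square$

## 6 The Number of Bandwidths Needed

Let $\mathcal R_{n,m}$ be the infimum of $\sup_{f\in\mathcal F}\mathbb E\|\hat f_{h,\alpha}-f\|^2$ over all data-driven choices of $m$ Gaussian bandwidths and of the weights. Call a risk *nearly minimax* if it is at most $n^{-\gamma_*}(\log n)^{O(1)}$.

**Theorem 7.** *For all $m\ge2$, and also for $m=1$ when $sp\le d$,*

$$(\log n)^{-C}\,n^{-\min(\gamma_m,\gamma_*)}\le\mathcal R_{n,m}\le(\log n)^C\,n^{-\min(\gamma_m,\gamma_*)}.$$

*Moreover:*

*(a) For fixed $m\ge2$, $\mathcal R_{n,m}$ is nearly minimax if and only if $\kappa^{m-1}\le1+\kappa+\dots+\kappa^{m-2}$. Such an $m$ exists if and only if $\kappa<2$.*

*(b) If $\kappa\ge2$ and $m$ depends on $n$, then $\mathcal R_{n,m}$ is nearly minimax if and only if*

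$$m\ge\frac{\log\log n-\log\log\log n}{\log\kappa}-O(1).$$

*(c) If $\kappa\ge2$, the estimators of Theorem 6 can be nearly minimax only if $m=\Omega(\log n/\log\log n)$.*

*Proof.* The upper bound is Theorem 4. If $\gamma_m\ge\gamma_*$, the lower bound is the minimax bound of Section 2. Otherwise (3) shows that $m=1$ or $\kappa>1$, so $sp\le d$. For $m\le\log n$, apply Theorem 5(a) with $R=1$. For $m>\log n$, (2) gives $n^{-\gamma_m}\le en^{-\gamma_*}$, and the minimax bound applies again.

Part (a) follows from (3). For (b), we have $\gamma_*=\theta$. By (2), the risk is nearly minimax exactly when $\log n/S_m=O(\log\log n)$, and $S_m$ is of order $\kappa^m$. Part (c) is the same computation with $m$ in place of $S_m$. $\square$

The thresholds on $\kappa$ for $m=2,3,4,\dots$ are $1$, $(1+\sqrt5)/2$, $1.839\ldots$, and they increase to $2$. The obstruction does not come from unbounded support. By Theorem 5(b), if $m+1$ bandwidths fail to be nearly minimax on $\mathbb R^d$, then $m$ bandwidths fail for densities supported in a fixed ball.

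For $s=p=1$, all the results also hold for the smaller class of densities $f\le B$ with total variation at most $L/2$. The reason is that the cost in (4) also bounds the total variation of our examples, up to a constant. Table 1 lists some exponents.

| Class | $\kappa$ | $m=1$ | $m=2$ | $m=3$ | $m=4$ | Minimax |
|---|---|---|---|---|---|---|
| Bounded variation, $d=1$ | 1 | 1/2 | **2/3** | **2/3** | **2/3** | 2/3 |
| $s=2$, $p=1$, $d=3$ | 3/2 | 2/5 | 10/19 | **4/7** | **4/7** | 4/7 |
| Bounded variation, $d=2$ | 2 | 1/3 | 3/7 | 7/15 | 15/31 | 1/2 |
| Bounded variation, $d=3$ | 3 | 1/4 | 4/13 | 13/40 | 40/121 | 1/3 |

Table 1: The best risk exponent of CAKE with $m$ Gaussian bandwidths. Bold entries equal the minimax exponent.

## 7 Conclusions

For bounded densities with $s\le2$ and $1\le p<2$, a fixed number of Gaussian base kernels can make CAKE nearly minimax exactly when $\kappa<2$. When $sp\le d$, any improvement in rate over ordinary kernel estimation requires bandwidth ratios that grow with $n$, which A1 forbids.

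Several questions remain. Our upper bound projects a pilot estimator and uses bandwidths that depend on $s$, $p$ and $B$. Theorem 5 applies to the cross-validated weights of Ganti and Gray, but we have not shown that those weights attain its exponent. We have not optimized the logarithmic factors, and we do not claim that Theorem 6 is sharp. The range $s>2$ would need a substitute for Lemma 1.

## References

Abramson, I. (1982). On bandwidth variation in kernel estimates: a square root law. *Annals of Statistics*, 10.

Bach, F. (2017). On the equivalence between kernel quadrature rules and random feature expansions. *JMLR*, 18.

Breiman, L., Meisel, W., & Purcell, E. (1977). Variable kernel estimates of multivariate densities. *Technometrics*, 19.

Cruz Cortés, E., & Scott, C. (2017). Consistent kernel density estimation with non-vanishing bandwidth. arXiv:1705.08921.

Deville, J.-C., & Särndal, C.-E. (1992). Calibration estimators in survey sampling. *JASA*, 87.

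Donoho, D., Johnstone, I., Kerkyacharian, G., & Picard, D. (1996). Density estimation by wavelet thresholding. *Annals of Statistics*, 24.

Duval, C., & Schmisser, É. (2024). Adaptation to inhomogeneous smoothness for densities with irregularities. arXiv:2407.10673.

Ganti, R., & Gray, A. (2011). CAKE: Convex adaptive kernel density estimation. *AISTATS*.

Gao, Z., Han, Y., Ren, Z., & Zhou, Z. (2019). Batched multi-armed bandits problem. *NeurIPS*.

Giné, E., & Sang, H. (2010). On the estimation of smooth densities by strict probability densities at optimal rates in sup-norm. arXiv:1006.0971.

Girolami, M., & He, C. (2003). Probability density estimation from optimally condensed data samples. *IEEE PAMI*, 25.

Glaeser, G. (1963). Racine carrée d'une fonction différentiable. *Annales de l'Institut Fourier*, 13.

Goldenshluger, A., & Lepski, O. (2014). On adaptive minimax density estimation on $\mathbb R^d$. *Probability Theory and Related Fields*, 159.

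Lepski, O., Mammen, E., & Spokoiny, V. (1997). Optimal spatial adaptation to inhomogeneous smoothness: an approach based on kernel estimates with variable bandwidth selectors. *Annals of Statistics*, 25.

Maz'ya, V., & Kufner, A. (1986). Variations on the theme of the inequality $(f')^2\le2f\sup|f''|$. *Manuscripta Mathematica*, 56.

Perchet, V., Rigollet, P., Chassang, S., & Snowberg, E. (2016). Batched bandit problems. *Annals of Statistics*, 44.

Rigollet, P., & Tsybakov, A. (2007). Linear and convex aggregation of density estimators. *Mathematical Methods of Statistics*, 16.

Terrell, G., & Scott, D. (1992). Variable kernel density estimation. *Annals of Statistics*, 20.

Tsybakov, A. (2009). *Introduction to Nonparametric Estimation*. Springer.
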